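\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pos}[1]{\lfloor #1\rfloor_+}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Mean-field dynamics of strongly coupled, inhibition-dominated clustered Hawkes networks via a reflection problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When synaptic weights scale as $1/N$, the activity of a clustered spiking network can be predicted from its cluster graph through the combinatorial threshold-linear network (CTLN). Theories of cortical balance instead use weights of order $1/\sqrt N$, and Lienkaemper and Ocker have suggested that a similar reduction might exist at that scale. We prove such a reduction for Hawkes networks with dense, frozen random connectivity, provided that inhibition dominates excitation and that the inhibitory time constant is below an explicit bound. The limit is not the CTLN. It is a linear flow reflected at the boundary of an orthant, and it is the same for all weight scales $1/N\ll w\ll 1/\log N$, with no smallness condition on the disorder. Started with its clusters at or below threshold and its inhibition at threshold, the network stays close to some solution of this limit on every time window of fixed length, for a time exponential in $N$. For effective weights of CTLN type, the limit has the fixed points of the CTLN and obeys exact graph rules for its dynamics. On an oriented graph, from almost every initial condition, clusters fire one at a time along a directed walk. In any graph, an induced directed cycle carries an attracting sequential oscillation exactly when it supports a CTLN fixed point, and we compute the period.
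\end{abstract}

\maketitle

\section{Introduction}

A useful theory of a large neuronal network replaces its many neurons by a few collective variables, whose dynamics can then be related to connectivity. For networks built from excitatory clusters \cite{LKD}, Lienkaemper and Ocker recently gave such a theory \cite{LO}. With $N$ neurons per cluster, weights of order $1/N$ and fast inhibition, they reduced a nonlinear Hawkes network to the combinatorial threshold-linear network (CTLN). The graph rules for CTLNs \cite{CGM,MDIC,core} then predict attractors of the spiking network.

The scaling is an important restriction. The balanced theory of cortex takes weights of order $1/\sqrt N$ \cite{vVS,Renart}, and measurements in cultured networks support this choice \cite{Barral}. Excitation and inhibition are then each of order $\sqrt N$, and the randomness of the connections does not average away. Ref.~\cite{LO} ends by suggesting that its reduction might have a counterpart for such strongly coupled networks.

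The closest earlier result is the semi-balanced state of Baker, Zhu and Rosenbaum \cite{BZR}. They argued that stationary rates, if they stay bounded at strong coupling, solve a threshold-linear fixed point equation. That equation does not say which fixed points attract, or what the network does when none does. The rigorous results we know of address other settings. MacLaurin and Vilanova treat all-to-all networks with bounded rates and independent noise at each synapse, for as long as they remain on a stable balanced manifold \cite{MV}. Qui\~ninao and Touboul formulate a general conjecture on convergence to balance and prove a related result for a one-dimensional mean-field equation \cite{QT}. The $1/\sqrt N$ limits of Refs.~\cite{PRS,Stiefel} concern weights of mean zero. None of these describes clusters that repeatedly enter and leave balance.

Here we derive the cluster dynamics at strong coupling, for dense random networks with dominant and sufficiently fast inhibition. Each cluster is at every moment either balanced and firing, or held far below threshold. The distances to threshold solve a reflection (Skorokhod) problem, and the firing rates are the forces that keep these distances nonnegative. Problems of this kind are familiar from queueing theory \cite{HR} and from purely inhibitory networks with finitely many neurons \cite{KMR}. A related switching limit of saturating rate models was studied in Ref.~\cite{Retnaraj}.

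We then ask what the cluster graph predicts. If all the weights of Ref.~\cite{LO} are simply scaled up, the limit is winner-take-all for every graph. If inhibition is adjusted to take over the role of the leak, the CTLN fixed points return, and the dynamics between them obey exact combinatorial rules. For CTLNs, the rules that activity follows edges and that core motifs carry attractors are heuristics \cite{core}, with proofs in special cases \cite{Bel}. At strong coupling we prove the first for oriented graphs and almost every initial condition, and the second for induced cycles in arbitrary graphs.

\section{Results}

\subsection{Strongly coupled clusters follow a reflected linear flow.}

There are $n$ excitatory clusters and $m\ge1$ inhibitory populations, with $N$ neurons each. Neuron $i$ belongs to population $\alpha(i)$, and its voltage $v_i$ and spike count $s_i$ obey
\begin{equation}
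\begin{aligned}
\tau_{\alpha(i)}\dot v_i&=-v_i+w\sum_jJ_{ij}\dot s_j+g f_{\alpha(i)},\\
\dot s_i&\sim\mathcal{PP}\big(\pos{v_i}\big),\qquad g=Nw .
\end{aligned}
\label{eq:model}
\end{equation}
That is, neuron $i$ spikes with intensity $\pos{v_i}=\max(v_i,0)$. We set $\tau_E=1$ and $\tau_I=\tau$. The weight scale $w=w_N$ satisfies
\begin{equation}
Nw\to\infty,\qquad w\log N\to0 .
\label{eq:scale}
\end{equation}
The main example is $w=1/\sqrt N$. All other parameters are independent of $N$.

The $J_{ij}$ are independent, are drawn once, and are bounded in absolute value by an arbitrary constant $J_{\max}$. This includes block Erd\H{o}s--R\'enyi networks with fixed connection probabilities. The mean of $J_{ij}$ is $\bar J_{\alpha(i)\alpha(j)}$, where
\begin{equation*}
\bar J=\begin{pmatrix}E&-A\\B&-D\end{pmatrix}.
\end{equation*}
Excitatory populations are listed first. The blocks $E,A,B$ are nonnegative. The block $D$ is diagonal with positive diagonal entries, so distinct inhibitory populations have no mean coupling to each other. Define
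\begin{equation*}
H=AD^{-1}B,\quad M=H-E,\quad b=f_E-AD^{-1}f_I ,
\end{equation*}
and $\Gamma=\|AD^{-1}\|_\infty\|D^{-1}B\|_\infty$, where $\|\cdot\|_\infty$ is the largest row sum. We make two assumptions.

\begin{itemize}
\item[(A1)] \emph{Inhibition dominates.} We have $f_I\ge0$, and for some $\theta\in(0,1)$ all entries of $\theta H-E$ are positive.
\item[(A2)] \emph{Inhibition is not too slow.} Either $\tau\Gamma<1/\theta$, or $m=1$ and $\tau\Gamma<(1-\sqrt{1-\theta})^{-2}$.
\end{itemize}

The limit is the following system for $y,r\in\R^n$:
\begin{equation}
\begin{gathered}
\dot y=-y+Mr-b,\\
y_\alpha\ge0,\qquad r_\alpha\ge0,\qquad y_\alpha r_\alpha=0 .
\end{gathered}
\label{eq:limit}
\end{equation}
We call $y_\alpha$ the \emph{gap} of cluster $\alpha$. It is the cluster's distance below threshold in units of $g$, and $r_\alpha$ is its firing rate. A solution consists of an absolutely continuous $y$ and a locally integrable $r$ satisfying Eq.~\eqref{eq:limit} almost everywhere. Solutions exist from every $y(0)\ge0$, but need not be unique. We extend a solution to the inhibitory populations by $y_I=0$ and $r_I=D^{-1}(Br+f_I)$.

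\begin{thm}\label{thm:main}
Assume (A1), (A2) and Eq.~\eqref{eq:scale}. For all $K,T,\eta>0$ there are $\rho_0,\kappa>0$ such that the following holds for large $N$, for all connectivity matrices outside a set of probability at most $N^{-2}$.

Let $y^0\in[0,K]^n$, put $y^0_I=0$, and take any initial state with $|v_i(0)/g+y^0_{\alpha(i)}|\le\rho_0$ for all $i$. With probability at least $1-e^{-\kappa N}$ over the spikes, for every $t_0\in[0,e^{\kappa N}]$ there is a solution of Eq.~\eqref{eq:limit} such that
\begin{align}
\frac1N\sum_{i\in\alpha}\Big|\frac{v_i(t_0+t)}g+y_\alpha(t)\Big|&\le\eta,\label{eq:volt}\\
\Big|\sum_{i\in\alpha}\frac{s_i(t_0+t)-s_i(t_0)}N-\int_0^tr_\alpha\Big|&\le\eta\label{eq:count}
\end{align}
for all populations $\alpha$ and all $t\in[0,T]$.
\end{thm}

The proof is in Appendices~\ref{app:conn}--\ref{app:main}. It does not assume that activity is independent of connectivity, or that the activity within a cluster is stable. It closes a loop between two estimates. As long as most voltages are close to their population value, inhibition keeps the time-averaged rates bounded. As long as those rates are bounded, the spikes are shared among many more than $\log N$ neurons. Any such set of neurons sends nearly the mean input to nearly all of its targets, so most voltages stay close to their population value.

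Write $y^N_\alpha=-(Ng)^{-1}\sum_{i\in\alpha}v_i$. Call a compact set $\mathcal A$ \emph{attracting} if, for some $\Delta>0$, $\dist(y(t),\mathcal A)\to0$ uniformly over all solutions that start within $2\Delta$ of $\mathcal A$. Distances are in the maximum norm.

\begin{cor}\label{cor:main}
Make the assumptions of Theorem~\ref{thm:main}.

(a) Suppose that the solution from $y^0$ is unique on $[0,T]$ and that $\max_i|v_i(0)/g+y^0_{\alpha(i)}|\to0$. For this solution and $t_0=0$, the left sides of Eqs.~\eqref{eq:volt} and \eqref{eq:count} tend to zero in probability, uniformly on $[0,T]$.

(b) Let $\mathcal A$ be attracting and $0<\eta<\Delta/2$. There are $T,\rho_0,\kappa>0$ such that, for large $N$, a network as in Theorem~\ref{thm:main} with $\dist(y^0,\mathcal A)\le\Delta$ satisfies $\dist(y^N(t),\mathcal A)\le2\eta$ for all $t\in[T,e^{\kappa N}]$, with probability at least $1-e^{-\kappa N}$.
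\end{cor}

Constant solutions of Eq.~\eqref{eq:limit} are given by
\begin{equation}
r=\pos{(I-M)r+b},\qquad y=Mr-b,
\label{eq:fp}
\end{equation}
which is the semi-balanced equation of Ref.~\cite{BZR}. Theorem~\ref{thm:main} supplies the dynamics that belong to it.

\subsection{Strong coupling changes how the graph controls activity.}

From now on all clusters have the same effective input, which we write as $b\one$ with $b>0$. Let $G$ be a directed graph without loops. Its CTLN is $\dot x=-x+\pos{Wx+b\one}$, where $W_{\alpha\alpha}=0$, $W_{\alpha\beta}=-1+\epsilon$ if $\beta\to\alpha$, and $W_{\alpha\beta}=-1-\delta$ otherwise. We assume
\begin{equation*}
0<\epsilon<1,\qquad q:=\delta/\epsilon>1,
\end{equation*}
which covers the usual parameter range.

Let $\bar J^0$ be a weight matrix of Ref.~\cite{LO} that reduces to this CTLN. It has one shared inhibitory population, and excitation within a cluster exceeds excitation between clusters. The most direct strongly coupled version is $\bar J=\bar J^0$. Then $H$ has constant entries, so $M_{\beta\alpha}>M_{\alpha\alpha}$ for $\beta\ne\alpha$. Suppose that $\alpha$ has the strictly smallest initial gap. It reaches threshold first and then fires at rate $b/M_{\alpha\alpha}$. Every other gap obeys $\dot y_\beta>-y_\beta$ from then on, and so stays positive. The first cluster to fire therefore wins forever, whatever the graph.

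The reason is that the leak has become negligible in the balance of an active cluster, whereas in the CTLN it contributes the identity in $I-W$. There are two simple ways to restore it. One is to take $\bar J=\bar J^0-I$, which preserves the signs of all weights. The other uses the same shared inhibition, keeps the excitatory block of $\bar J^0$ unchanged, and gives each cluster a private inhibitory population that contributes $1$ to the diagonal of $H$. By the weight relations of Ref.~\cite{LO}, both give
\begin{equation}
M=I-W .
\label{eq:ctln}
\end{equation}
Since $M$ has positive entries, (A1) holds whenever $f_I\ge0$. By Eq.~\eqref{eq:fp}, the stationary rates are exactly the fixed points of the CTLN.

The dynamics, however, are those of a game. Suppose that $y(0)=Mx(0)-b\one$ with $x(0)\ge0$ and $\min_\alpha y_\alpha(0)=0$, and let $\dot x=-x+r$. Then $y=Mx-b\one$ at all times, so only clusters that minimize $(Mx)_\alpha$ can fire. With $R=\sum_\alpha r_\alpha$, the vector $p=x/\sum_\alpha x_\alpha$ obeys
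\begin{equation*}
\dot p=\frac{R}{\sum_\alpha x_\alpha}\Big(\frac rR-p\Big).
\end{equation*}
Up to a change of time, this is the best-response dynamics \cite{GM} for the payoff matrix $-M$.

\subsection{Activity walks on the cliques of the graph.}

A \emph{clique} is a set of vertices joined pairwise in both directions. A \emph{target} of a clique is an outside vertex that receives an edge from each of its members. Every vertex is a target of the empty clique.

The \emph{clique walk} starts from the empty clique. While a clique $\sigma$ is active, each of its clusters fires at rate $b/(\epsilon+(1-\epsilon)|\sigma|)$ and all other clusters are silent. When the gap of a target $\beta$ reaches zero, the active clique changes by
\begin{equation}
\sigma\ \longmapsto\ \{\beta\}\cup\{\alpha\in\sigma:\beta\to\alpha\}.
\label{eq:walk}
\end{equation}
Such a switch occurs in finite time unless $\sigma$ has no target.

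\begin{thm}\label{thm:walk}
Consider Eq.~\eqref{eq:limit} with $M=I-W$.

(a) For every $G$ and every $y(0)$ with positive entries, the solution is unique and is the clique walk, until two targets reach threshold together or switching times accumulate.

(b) If $G$ is symmetric, or oriented (has no bidirectional edges), then for almost every $y(0)$ neither event occurs. In the symmetric case the walk ends at a maximal clique. In the oriented case, after an initial silence, clusters fire one at a time at rate $b$ along a directed walk in $G$. Either this walk ends at a sink, or it is infinite and $y(t)$ does not converge.

(c) For every $G$, each target-free clique supports an attracting fixed point.

(d) Suppose that $\alpha\to\beta$, that $\beta\not\to\alpha$, and that every vertex sending an edge to $\alpha$ sends one to $\beta$. Then $r_\alpha=0$ on every bounded solution defined for all $t\in\R$. Deleting coordinate $\alpha$ is a bijection from these solutions to those of $G-\alpha$.
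\end{thm}

Part (d) extends graphical domination \cite{CGM,Curto} from fixed points to all periodic and more complicated recurrent activity of the limit. Part (b) parallels the fact that best-response paths in multiplayer games follow the preference graph \cite{BP}. By Corollary~\ref{cor:main}(a), the spiking network follows the walks in (b) for any fixed time. Proofs are in Appendix~\ref{app:walk}.

\subsection{A cycle carries an attractor exactly when it supports a fixed point.}

Let $\sigma$ be an induced directed cycle of length $\ell\ge3$ in an arbitrary graph $G$. It supports a CTLN fixed point if and only if no outside vertex receives two or more edges from $\sigma$ \cite{CGM}. The core motif heuristic \cite{core} predicts an oscillation in this case. At strong coupling the prediction is exact. Let $\lambda>1$ be the unique positive solution of
\begin{equation}
q\,\big(\lambda^{-1}+\lambda^{-2}+\dots+\lambda^{-(\ell-2)}\big)=1 .
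\label{eq:lambda}
\end{equation}

\begin{thm}\label{thm:cycle}
Let $M=I-W$. If no outside vertex receives two or more edges from $\sigma$, then Eq.~\eqref{eq:limit} has an attracting periodic orbit on which the clusters of $\sigma$ fire one at a time in cyclic order, each for a time $\log\lambda$. Otherwise, no solution fires the clusters of $\sigma$ one at a time in cyclic order forever.
\end{thm}

The proof is in Appendix~\ref{app:cycle}. For an isolated cycle, the orbit corresponds to the known attracting Shapley polygon of best-response dynamics \cite{GH,BHH}. The theorem adds the exact condition under which it survives inside a larger graph. By Corollary~\ref{cor:main}(b), a spiking network started near the orbit stays near it for a time exponential in $N$.

As an example, take the directed 3-cycle in Fig.~6 of Ref.~\cite{LO}, with $\bar J=\bar J^0-I$. Here $q=\lambda=2$, so the period is $3\tau_E\log2$. We have $\Gamma=3/2$, and any $\theta\in(1/2,1)$ is allowed, so (A2) holds for $\tau_I/\tau_E<7.7$. At weak coupling, the CTLN-like cycle of this network deforms as $\tau_I$ grows, and a global excitatory/inhibitory oscillation appears near $\tau_I/\tau_E=2.4$ \cite{LO}. At strong coupling, the limiting cycle and its period do not depend on $\tau_I$ throughout the stated range. Fast oscillations may be superimposed on it, since Eq.~\eqref{eq:count} controls spike counts and not instantaneous rates.

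\section{Discussion}

Dense clustered Hawkes networks satisfying (A1) and (A2) have an $n$-dimensional reduction at strong coupling. The reduction depends on the weights only through their means, and it requires no separation between the excitatory and inhibitory time constants. With effective weights $I-W$, it keeps the fixed points of the CTLN and replaces its gradual transitions by switches.

Several questions remain. We have not treated sparse connectivity, mutual inhibition between distinct inhibitory populations, or cluster contrasts that shrink as $1/g$. In the last case the fluctuations within a cluster should matter, and our estimates do not determine them. Where Eq.~\eqref{eq:limit} has several solutions, we do not determine which one the network selects. Finally, for graphs with both one-way and bidirectional edges, we have not shown that ties and accumulating switches are exceptional. In particular, we do not know whether the converse of Theorem~\ref{thm:walk}(c) holds. For the CTLN itself, it is now known to fail \cite{Geneson}.

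\begin{thebibliography}{99}
\bibitem{LKD} A. Litwin-Kumar and B. Doiron, Nat. Neurosci. \textbf{15}, 1498 (2012).
\bibitem{LO} C. Lienkaemper and G. K. Ocker, Diverse mean-field dynamics of clustered, inhibition-stabilized Hawkes networks via combinatorial threshold-linear networks, arXiv:2506.06234.
\bibitem{CGM} C. Curto, J. Geneson, and K. Morrison, Neural Comput. \textbf{31}, 94 (2019).
\bibitem{MDIC} K. Morrison, A. Degeratu, V. Itskov, and C. Curto, SIAM J. Appl. Dyn. Syst. \textbf{23}, 855 (2024).
\bibitem{core} C. Parmelee, S. Moore, K. Morrison, and C. Curto, PLOS ONE \textbf{17}, e0264456 (2022).
\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky, Science \textbf{274}, 1724 (1996).
\bibitem{Renart} A. Renart \emph{et al.}, Science \textbf{327}, 587 (2010).
\bibitem{Barral} J. Barral and A. D. Reyes, Nat. Neurosci. \textbf{19}, 1690 (2016).
\bibitem{BZR} C. Baker, V. Zhu, and R. Rosenbaum, PLOS Comput. Biol. \textbf{16}, e1008192 (2020).
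\bibitem{MV} J. MacLaurin and P. Vilanova, The hydrodynamic limit of neural networks with balanced excitation and inhibition, arXiv:2412.17273.
\bibitem{QT} C. Qui\~ninao and J. Touboul, Balanced dynamics in strongly coupled networks, arXiv:2501.11769.
\bibitem{PRS} P. Pfaffelhuber, S. Rotter, and J. Stiefel, Stoch. Process. Appl. \textbf{153}, 57 (2022).
\bibitem{Stiefel} J. Stiefel, arXiv:2207.02655.
\bibitem{HR} J. M. Harrison and M. I. Reiman, Ann. Probab. \textbf{9}, 302 (1981).
\bibitem{KMR} F. I. Karpelevich, V. A. Malyshev, and A. N. Rybko, Markov Process. Relat. Fields \textbf{1}, 141 (1995).
\bibitem{Retnaraj} W. Retnaraj, S. Betteti, A. Davydov, F. Bullo, and J. Cort\'es, Timescale limits of linear-threshold networks, arXiv:2604.16710.
\bibitem{Bel} A. Bel, R. Cobiaga, W. Reartes, and H. G. Rotstein, SIAM J. Appl. Dyn. Syst. \textbf{20}, 1177 (2021).
\bibitem{GM} I. Gilboa and A. Matsui, Econometrica \textbf{59}, 859 (1991).
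\bibitem{Curto} C. Curto, On graphical domination for threshold-linear networks with recurrent excitation and global inhibition, preprint (2025).
\bibitem{BP} O. Biggar and C. Papadimitriou, Computing stable limit cycles of learning in games, arXiv:2602.11315.
\bibitem{GH} A. Gaunersdorfer and J. Hofbauer, Games Econ. Behav. \textbf{11}, 279 (1995).
\bibitem{BHH} M. Bena\"im, J. Hofbauer, and E. Hopkins, J. Econ. Theory \textbf{144}, 1694 (2009).
\bibitem{Geneson} J. Geneson, A six-neuron counterexample to the target-free clique conjecture, arXiv:2607.21396.
\bibitem{CZ} T. T. Cai and A. Zhang, IEEE Trans. Inf. Theory \textbf{60}, 122 (2014).
\bibitem{DFH} S. Delattre, N. Fournier, and M. Hoffmann, Ann. Appl. Probab. \textbf{26}, 216 (2016).
\bibitem{vdG} S. van de Geer, Ann. Statist. \textbf{23}, 1779 (1995).
\end{thebibliography}

\onecolumngrid
\appendix
\section{Methods}

Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $\bar J,f,\tau,\theta,J_{\max}$ and $K$. The value of $C$ may change from line to line. Differential inequalities hold almost everywhere.

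\subsection{A uniform property of the random connectivity}
\label{app:conn}

Let $k=\lceil\sqrt{(\log N)/w}\,\rceil$ and $\chi=3J_{\max}\sqrt{(\log N)/k}$. By Eq.~\eqref{eq:scale},
\begin{equation*}
kw\to0,\qquad \chi\to0,\qquad k\le N\ \text{ for large }N.
\end{equation*}
For $x\in\R^N$, let $\|x\|_*$ be the average of the $k$ largest values of $|x_i|$. This is a norm, with $\|x\|_1/N\le\|x\|_*\le\|x\|_\infty$. Every entry outside the $k$ largest is at most $\|x\|_*$ in absolute value. Let $\xi^{\alpha\beta}$ be the $N\times N$ block with entries $J_{ij}-\bar J_{\alpha\beta}$, for $i\in\alpha$ and $j\in\beta$.

\begin{prop}\label{prop:conn}
For large $N$, with probability at least $1-N^{-2}$, every block $\xi=\xi^{\alpha\beta}$ satisfies
\begin{equation}
\|\xi\nu\|_*\le2J_{\max}k\|\nu\|_*+\chi\|\nu\|_1\qquad\text{for all }\nu\in[0,\infty)^N .
\label{eq:conn}
\end{equation}
\end{prop}

\begin{proof}
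Fix sets $S,S'$ with $|S|=k$ and $|S'|\le k$, and a sign for each $i\in S$. The sum $\sum_{i\in S}\sum_{j\in S'}\pm\xi_{ij}$ has at most $k^2$ independent centered terms, each in an interval of length $2J_{\max}$. By Hoeffding's inequality, it exceeds $\chi k^2$ with probability at most $\exp(-\chi^2k^2/2J_{\max}^2)=N^{-9k/2}$. There are at most $(2N)^k(N+1)^k\le N^{3k}$ choices per block. Outside an event of probability $(n+m)^2N^{-3k/2}\le N^{-2}$, we therefore have $\|\xi\one_{S'}\|_*\le\chi k$ for all blocks and all $|S'|\le k$.

We now use a decomposition familiar from compressed sensing \cite{CZ}. Write $\nu=\nu'+\nu''$, where $\nu'$ keeps the $k$ largest entries. Then $\|\xi\nu'\|_\infty\le2J_{\max}k\|\nu\|_*$. The entries of $\nu''$ are at most $\|\nu\|_1/k$. So for $\nu\neq0$, the vector $k\nu''/\|\nu\|_1$ lies in $\{x\in[0,1]^N:\sum_ix_i\le k\}$. This polytope is the convex hull of the vectors $\one_{S'}$ with $|S'|\le k$. Hence $\|\xi\nu''\|_*\le\chi\|\nu\|_1$.
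\end{proof}

Because Eq.~\eqref{eq:conn} holds for all $\nu$ at once, it applies to intensities that depend on the connectivity in any way.

\subsection{Bounds on population activity at high gain}
\label{app:gain}

This subsection is deterministic. Let $0<\rho<1$ and $g\ge1/\rho$. A \emph{$\rho$-path} is a pair $(u,\hat r)$ of $\R^{n+m}$-valued functions on an interval starting at $0$, with $u$ locally absolutely continuous, $u_E(0)\in[-K,0]^n$ and $u_I(0)=0$, such that
\begin{gather}
\tau_\alpha\dot u_\alpha=-u_\alpha+(\bar J\hat r)_\alpha+f_\alpha,\label{eq:u}\\
g\pos{u_\alpha-\rho}\le\hat r_\alpha\le g\pos{u_\alpha+\rho}+\rho .\label{eq:sector}
\end{gather}
The product $g\rho$ may be arbitrarily large, so Eq.~\eqref{eq:sector} gives little information about rates near threshold. The next bounds are nevertheless uniform in $g$ and in time.

\begin{prop}\label{prop:gain}
Assume (A1) and (A2). For sufficiently small $\rho$, every $\rho$-path satisfies, entrywise,
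\begin{equation}
-C\le u_E\le C\rho,\qquad |u_I|\le C\rho,\qquad \int_{t_1}^{t_2}\hat r\le C(t_2-t_1+\rho)\quad\text{for }0\le t_2-t_1\le1 .
\label{eq:bounds}
\end{equation}
\end{prop}

\begin{proof}
We use $\alpha$ for excitatory and $l$ for inhibitory populations, and put $R=\sum_\alpha\hat r_\alpha$.

\emph{Step 1: a lower bound on inhibition.} Let $C_0=\max(1,\max_lD_{ll})$. If $u_l<-C_0\rho$, then $\hat r_l\le\rho$, and so $\tau\dot u_l\ge-u_l-D_{ll}\rho>0$. Thus $u_l\ge-C_0\rho$ at all times. Together with Eq.~\eqref{eq:sector} and $1/g\le\rho$, this gives $|u_l|\le C_0\rho+\rho\,\hat r_l$.

\emph{Step 2: excitation cannot outrun inhibition.} Put $V=u_E-\tau\theta AD^{-1}u_I$. By Eq.~\eqref{eq:u},
\begin{equation}
\dot V=-V-(\theta H-E)\hat r_E-(1-\theta)A\hat r_I+\theta(1-\tau)AD^{-1}u_I+f_E-\theta AD^{-1}f_I .
\label{eq:V}
\end{equation}
Assumption (A1) and Step 1 give
\begin{equation}
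\dot V_\alpha\le-V_\alpha-cR-(1-\theta-C\rho)(A\hat r_I)_\alpha+C .
\label{eq:Vineq}
\end{equation}
If $V_\alpha>C_1\rho$, then $u_\alpha>(C_1-C)\rho$ by Step 1. For large $C_1$ this forces $R\ge g\rho(C_1-C-1)\ge C_1-C-1$, and hence $\dot V_\alpha<0$. Since $V(0)\le0$, we obtain $V_\alpha\le C_1\rho$ at all times.

\emph{Step 3a: an upper bound on inhibition when $\tau\theta\Gamma<1$.} Let $U=\max_lu_l$. When $U>0$, Step 2 gives $\hat r_\alpha\le g(\tau\theta\|AD^{-1}\|_\infty U+C\rho)$. At an index $l$ attaining the maximum, using $1\le g\rho$ to absorb $f_l$,
\begin{equation*}
\tau\dot u_l\le gD_{ll}\big((\tau\theta\Gamma-1)U+C\rho\big).
\end{equation*}
This is negative once $U$ exceeds a fixed multiple of $\rho$. Hence $U\le C\rho$.

\emph{Step 3b: the same bound under the second alternative of (A2).} Now $U=u_I$, $D$ is a scalar, and every $A_\alpha$ is positive by (A1). For $h>0$ and $0<\iota<1$, define
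\begin{equation*}
F(\phi)=\Gamma\pos{\tau\theta-h\phi}-1+\iota,\qquad\text{so that}\qquad\sup_{\phi\ge0}\phi F(\phi)=\frac{\pos{\tau\theta\Gamma-1+\iota}^2}{4\Gamma h}.
\end{equation*}
The assumption on $\tau\Gamma$ is equivalent to $\pos{\tau\theta\Gamma-1}^2<4\tau\Gamma(1-\theta)$. We can therefore fix $h<1-\theta$ and $\iota$ such that $\mu:=\tau-\sup_{\phi\ge0}\phi F(\phi)>0$.

Let $\Lambda$ be a large constant. Consider an interval starting at $t_1$ on which $U\ge\Lambda\rho$, with $U(t_1)=\Lambda\rho$. On this interval $\hat r_I\ge(1-1/\Lambda)gU$ and $1\le gU/\Lambda$. For large $\Lambda$ and small $\rho$, Eq.~\eqref{eq:Vineq} thus gives
\begin{equation*}
\dot V_\alpha\le-V_\alpha-hA_\alpha gU .
\end{equation*}
Let $\dot P=-P+gDU$ with $P(t_1)=0$. Then $Z=V_\alpha+hA_\alpha P/D$ obeys $\dot Z\le-Z$, so $Z\le C_1\rho$. In other words,
\begin{equation*}
u_\alpha\le C_1\rho+\frac{A_\alpha}D(\tau\theta U-hP).
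\end{equation*}
Insert this in the inhibitory equation and put $\phi=P/U\ge0$. This gives
\begin{equation*}
\tau\dot U\le gDU\big(\Gamma\pos{\tau\theta-h\phi}-1+C/\Lambda\big).
\end{equation*}
Take $\Lambda$ large and $\rho$ small enough that $C/\Lambda+\tau\rho/D\le\iota$. Since $\dot\phi=gD-\phi-\phi\,\dot U/U$, we obtain
\begin{equation*}
\frac{d}{dt}\log U\le\frac{gD}\tau F(\phi),\qquad\dot\phi\ge\frac{gD}\tau\big(\tau-\phi F(\phi)\big)\ge\frac{gD}\tau\,\mu .
\end{equation*}
Hence $\frac d{dt}\log U\le\mu^{-1}\pos{F(\phi)}\dot\phi$, and so
\begin{equation*}
\log\frac U{\Lambda\rho}\le\frac1\mu\int_0^\infty\pos{F(\phi)}\,d\phi .
\end{equation*}
The integral is finite because $F<0$ for $\phi\ge\tau\theta/h$. Again $U\le C\rho$.

In both cases $|u_I|\le C\rho$, and Step 2 then gives $u_E\le C\rho$.

\emph{Step 4: rates.} Put $\hat y=-u_E+\tau AD^{-1}u_I$. The identity \eqref{eq:V}, with $\theta$ replaced by $1$, reads
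\begin{equation}
\frac{d\hat y}{dt}=-\hat y+M\hat r_E-b+O(\rho).
\label{eq:yhat}
\end{equation}
Since $\hat y=-u_E+O(\rho)$, there is $C_2$ such that
\begin{equation}
\hat y_\alpha\ge-C_2\rho,\qquad\text{and}\qquad\hat y_\alpha>C_2\rho\ \Longrightarrow\ \hat r_\alpha\le\rho .
\label{eq:compl}
\end{equation}
Let $t'$ be the last time in $[t_1,t_2]$ at which some $\hat y_\alpha\le C_2\rho$, and put $t'=t_1$ if there is none. On $(t',t_2]$ we have $R\le n\rho$. If $t'>t_1$, then for that $\alpha$,
\begin{equation*}
\int_{t_1}^{t'}e^{t-t_1}\big((M\hat r_E)_\alpha-b_\alpha+O(\rho)\big)\,dt=e^{t'-t_1}\hat y_\alpha(t')-\hat y_\alpha(t_1)\le C\rho .
\end{equation*}
All entries of $M$ are positive, so $\int_{t_1}^{t_2}R\le C(t_2-t_1+\rho)$. Integrating the inhibitory equations gives
\begin{equation}
\int_{t_1}^{t_2}\hat r_I=D^{-1}\int_{t_1}^{t_2}(B\hat r_E+f_I)+O(\rho),
\label{eq:rI}
\end{equation}
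which bounds the inhibitory rates. Finally, variation of constants in Eq.~\eqref{eq:yhat}, summed over unit intervals, gives $\hat y\le C$.
\end{proof}

\begin{prop}\label{prop:close}
Given $T,\eta>0$, the following holds for sufficiently small $\rho$. For every $\rho$-path and every interval $[t_0,t_0+T]$ in its domain, there is a solution of Eq.~\eqref{eq:limit} with
\begin{equation*}
|u_\alpha(t_0+t)+y_\alpha(t)|\le\eta,\qquad\Big|\int_{t_0}^{t_0+t}\hat r_\alpha-\int_0^tr_\alpha\Big|\le\eta
\end{equation*}
for all populations $\alpha$ and all $t\in[0,T]$.
\end{prop}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\rho\to0$. Shift their intervals to $[0,T]$. By Eqs.~\eqref{eq:bounds} and \eqref{eq:yhat}, the functions $\hat y$ and $\int_0^t\hat r_E$ are uniformly bounded, and their increments over $[t_1,t_2]$ are at most $C(t_2-t_1+\rho)$. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to Lipschitz functions $y$ and $L$, with $L$ nondecreasing.

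Put $r=\dot L$. The integrated form of Eq.~\eqref{eq:yhat} gives $\dot y=-y+Mr-b$. By Eq.~\eqref{eq:compl}, $y\ge0$, and $L_\alpha$ is constant on each closed interval on which $y_\alpha>0$. Thus $(y,r)$ solves Eq.~\eqref{eq:limit}. The inhibitory components converge by Eqs.~\eqref{eq:bounds} and \eqref{eq:rI}. This contradicts the choice of the sequence.
\end{proof}

We record three facts about Eq.~\eqref{eq:limit}. First, solutions exist: apply the argument above to Eq.~\eqref{eq:u} with $\hat r=g\pos u$, $u_E(0)=-y(0)$ and $g=1/\rho\to\infty$. Second, $\dot y_\alpha=0$ almost everywhere on $\{y_\alpha=0\}$, so
\begin{equation}
r_\alpha>0\ \Longrightarrow\ (Mr)_\alpha=b_\alpha .
\label{eq:active}
\end{equation}
Since $M$ has positive entries, $r$ is uniformly bounded. Third, the solutions on $[0,T]$ with initial values in a compact set form a compact set, for uniform convergence of $(y,\int_0^tr)$. Indeed they are uniformly Lipschitz, and their limits are solutions by the same argument.

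\subsection{Proof of the strong coupling limit}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Hawkes process is well defined for all time because its rate function is Lipschitz \cite{DFH}. Fix a connectivity matrix that satisfies Eq.~\eqref{eq:conn}. Choose $\rho\le\eta/2$ small enough for Proposition~\ref{prop:gain}, and for Proposition~\ref{prop:close} with tolerance $\eta/2$. Put $\rho_0=\rho/4$. Take $N$ so large that $g\ge1/\rho$ and $kw\le1$.

Let $\nu_i=\pos{v_i}$ and $\hat r_\alpha=N^{-1}\sum_{i\in\alpha}\nu_i$. Define $u$ by Eq.~\eqref{eq:u}, with $u(0)=-y^0$. Let $\zeta_i=v_i/g-u_{\alpha(i)}$, and use superscripts for restrictions to a population. Subtracting Eq.~\eqref{eq:u} from Eq.~\eqref{eq:model} divided by $g$ gives
\begin{equation}
\tau_\alpha\,d\zeta^\alpha=-\zeta^\alpha dt+\frac1N\sum_\beta\xi^{\alpha\beta}\nu^\beta dt+dX^\alpha,\qquad X_i(t)=\frac1N\sum_jJ_{ij}\Big(s_j(t)-\int_0^t\nu_j\Big).
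\label{eq:zeta}
\end{equation}
Let $t^*=\inf\{t:\max_\alpha\|\zeta^\alpha(t)\|_*>\rho\}$. We show that $t^*$ is exponentially large with high probability.

\emph{Before $t^*$, the pair $(u,\hat r)$ is a $\rho$-path.} We have $\hat r_\alpha=(g/N)\sum_{i\in\alpha}\pos{u_\alpha+\zeta_i}$. The mean of $\zeta^\alpha$ is at least $-\rho$, so Jensen's inequality gives the lower bound in Eq.~\eqref{eq:sector}. For the upper bound, use $\pos{u_\alpha+\zeta_i}\le\pos{u_\alpha+\rho}+\pos{\zeta_i-\rho}$. The last term vanishes outside the $k$ largest entries and sums to at most $k\rho$. It therefore contributes at most $kw\rho\le\rho$.

Proposition~\ref{prop:gain} now applies on $[0,t^*)$. It gives $\|\nu^\beta\|_*\le g(\pos{u_\beta}+\rho)\le Cg$. By Eq.~\eqref{eq:conn},
\begin{equation}
\Big\|\frac1N\sum_\beta\xi^{\alpha\beta}\nu^\beta\Big\|_*\le Ckw+\chi\sum_\beta\hat r_\beta .
\label{eq:drift}
\end{equation}
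By Eq.~\eqref{eq:bounds}, the right side integrates to at most $C(kw+\chi)$ over the part of any unit interval that precedes $t^*$.

\emph{Spiking noise.} We use Bernstein's inequality for martingales \cite{vdG}. If a martingale starts at zero, has jumps bounded by $a$, and has predictable quadratic variation bounded by $v$, then its absolute value ever reaches $x$ with probability at most $2\exp[-x^2/(2(ax+v))]$.

Apply this on each interval $[j,j+1]$, $j$ an integer, to the increments of the $X_i$ and of the processes $N^{-1}\sum_{i\in\alpha}(s_i-\int_0^t\nu_i)$, all stopped at $t^*$. Their jumps are at most $C/N$. By Eq.~\eqref{eq:bounds}, their predictable quadratic variations on such an interval are at most $(C/N)\int\sum_\beta\hat r_\beta\le C/N$. For fixed $x\in(0,1)$, each increment process therefore reaches $x$ with probability at most $2e^{-cx^2N}$.

Put $\kappa=cx^2/3$ and $T_N=e^{\kappa N}+T$. By a union bound, for large $N$ and with probability at least $1-e^{-\kappa N}$, all these increments stay below $x$ for all $j\le T_N$. Work on this event. Integration by parts on each unit interval gives
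\begin{equation*}
\Big|\int_0^te^{-(t-t')/\tau_{\alpha(i)}}\,dX_i(t')\Big|\le Cx\qquad\text{for all }i\text{ and all }t\le\min(t^*,T_N).
\end{equation*}

\emph{Closing the estimate.} Variation of constants in Eq.~\eqref{eq:zeta}, with Eq.~\eqref{eq:drift}, yields
\begin{equation*}
\|\zeta^\alpha(t)\|_*\le\rho/4+C(kw+\chi)+Cx\qquad\text{for }t\le\min(t^*,T_N).
\end{equation*}
Fix $x$ small and then take $N$ large, so that the right side is at most $\rho/2$. If $t^*\le T_N$, right continuity would give $\max_\alpha\|\zeta^\alpha(t^*)\|_*\ge\rho$. Hence $t^*>T_N$.

Proposition~\ref{prop:close} now provides a solution on every window $[t_0,t_0+T]$ with $t_0\le e^{\kappa N}$. Equation~\eqref{eq:volt} follows because $\|\zeta^\alpha\|_1/N\le\rho\le\eta/2$. The spike counts in Eq.~\eqref{eq:count} differ from the integrals of $\hat r_\alpha$ by at most $2(T+2)x$, which is below $\eta/2$ for small $x$.
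\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) By compactness of the solution set, solutions whose initial values tend to $y^0$ converge to the unique solution from $y^0$. Apply Theorem~\ref{thm:main} with $t_0=0$ and arbitrarily small $\eta$.

(b) Choose $T$ such that solutions starting within $2\Delta$ of $\mathcal A$ are within $\eta$ of it from time $T$ on. Apply the theorem with windows of length $2T$. If $\dist(y^N(t_0),\mathcal A)\le\Delta+\eta$, the approximating solution starts within $2\Delta$ of $\mathcal A$. So $\dist(y^N,\mathcal A)\le2\eta\le\Delta$ on $[t_0+T,t_0+2T]$. Now use induction over $t_0=0,T,2T,\dots$.
\end{proof}

\subsection{Proof of the graph rules}
\label{app:walk}

We first remove the leak. Let $\bar G_{\alpha\beta}=1$ if $\alpha\ne\beta$ and $\beta\not\to\alpha$, and $\bar G_{\alpha\beta}=0$ otherwise. Then
\begin{equation*}
M=(1-\epsilon)\one\one^\top+\epsilon\big(I+(1+q)\bar G\big).
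\end{equation*}
For a solution, put $\omega=\big(b-(1-\epsilon)\sum_\alpha r_\alpha\big)/\epsilon$. By Eq.~\eqref{eq:active}, each positive $r_\alpha$ is at most $\omega$. Hence $b/(\epsilon+n(1-\epsilon))\le\omega\le b/\epsilon$. Set $a=r/\omega$ and $Y=e^ty$, and introduce a new time $z$ by $dz=\epsilon\omega e^tdt$. Then
\begin{equation}
\frac{dY}{dz}=a+(1+q)\bar Ga-\one,\qquad Y_\alpha\ge0,\quad a_\alpha\ge0,\quad Y_\alpha a_\alpha=0 .
\label{eq:Y}
\end{equation}
The transformation is reversible, because $\omega=b/(\epsilon+(1-\epsilon)\sum_\alpha a_\alpha)$ and $d(e^t)=dz/(\epsilon\omega)$. Bounded intervals of $t$ correspond to bounded intervals of $z$.

\begin{prop}\label{prop:unique}
Suppose that the vertices with $Y_\alpha(z_0)=0$ can be listed so that each receives an edge from all later ones. Then any two solutions of Eq.~\eqref{eq:Y} from $Y(z_0)$ agree for a positive time.
\end{prop}

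\begin{proof}
For a short time only listed vertices can fire. The equation for a listed vertex $\alpha$ then involves only $a_\alpha$ and the rates of earlier vertices. If those earlier rates agree for the two solutions $(Y,a)$ and $(\tilde Y,\tilde a)$, then
\begin{equation*}
\frac{d}{dz}(Y_\alpha-\tilde Y_\alpha)^2=2(Y_\alpha-\tilde Y_\alpha)(a_\alpha-\tilde a_\alpha)=-2(Y_\alpha\tilde a_\alpha+\tilde Y_\alpha a_\alpha)\le0 .
\end{equation*}
So $Y_\alpha=\tilde Y_\alpha$, and hence $a_\alpha=\tilde a_\alpha$. Use induction along the list.
\end{proof}

When a single cluster $\alpha$ fires, we have $\omega=b$ and
\begin{equation}
\frac{dY}{dz}=Qe_\alpha,\qquad Q_{\beta\alpha}=\begin{cases}0&\beta=\alpha,\\-1&\alpha\to\beta,\\q&\text{otherwise,}\end{cases}
\label{eq:Q}
\end{equation}
where $e_\alpha$ is a coordinate vector. Along a sequence of single clusters we can choose the origin of $z$ so that $z=\epsilon be^t$. Then $y=\epsilon b\,Y/z$.

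\begin{proof}[Proof of Theorem~\ref{thm:walk}]
(a) Take $a=\one_\sigma$ for a clique $\sigma$. In Eq.~\eqref{eq:Y}, the coordinates in $\sigma$ are constant, targets decrease at unit speed, and all other coordinates increase at speed at least $q$. The corresponding firing rate is $\omega=b/(\epsilon+(1-\epsilon)|\sigma|)$.

When a single target $\beta$ reaches zero, the set in Eq.~\eqref{eq:walk} is a clique with zero gaps. The discarded members of $\sigma$ are not targets of it, so their gaps increase. Thus the clique walk is a solution. Along it, the set of zero gaps is $\sigma$ between switches and $\sigma\cup\{\beta\}$ at a switch. Proposition~\ref{prop:unique} applies in both cases, with $\beta$ listed first. No other solution can therefore branch off.

(b) If $G$ is symmetric, no vertex is ever discarded. Each current target has been a target from the start, so distinct initial gaps exclude ties. The clique grows until it is maximal.

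Now let $G$ be oriented. Nonempty cliques are single vertices, so the clique walk follows edges. Distinct initial gaps exclude ties for the first two clusters that fire. At a switch from $\alpha$ to $\beta$, the state lies in the subspace $\Sigma_{\alpha\beta}=\{Y_\alpha=Y_\beta=0\}$. Fix a finite itinerary. The state at its first such switch is a linear function of $y(0)$. This function is onto $\Sigma_{\alpha\beta}$, since it is the identity there.

The passage from $\Sigma_{\alpha\beta}$ to the next subspace $\Sigma_{\beta\gamma}$ is $Y\mapsto Y+Y_\gamma Qe_\beta$. It is invertible, since coordinate $\alpha$ of the image is $qY_\gamma$. So the state at every switch is a surjective linear function of $y(0)$. A tie between two targets of $\beta$ is a nontrivial linear condition on $\Sigma_{\alpha\beta}$. There are countably many finite itineraries, so the initial conditions that lead to a tie have measure zero.

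For the remaining claims, note that $Q+Q^\top$ has zero diagonal and off-diagonal entries at least $q-1>0$. Hence
\begin{equation}
L^\top QL>0\qquad\text{for every }L\ge0\text{ with at least two positive entries.}
\label{eq:copos}
\end{equation}
Suppose that the walk is infinite, and let $\Omega$ be the set of vertices visited infinitely often. If switches accumulate at $z^*<\infty$, then $Y(z^*)$ vanishes on $\Omega$. For $z<z^*$ close to $z^*$, let $L_\alpha$ be the time spent at $\alpha$ during $[z,z^*]$. This vector is supported on $\Omega$ and has at least two positive entries. But $QL=Y(z^*)-Y(z)$, so $L^\top QL=-L^\top Y(z)\le0$. This contradicts Eq.~\eqref{eq:copos}.

Suppose next that $y$ converges along an infinite walk. Its limit vanishes on $\Omega$. Let $p$ be a limit point of the vector of fractions of $z$-time spent at each vertex. It is a probability vector supported on $\Omega$. Since $y=\epsilon b\,Y/z$, the vector $Qp$ vanishes on $\Omega$. By Eq.~\eqref{eq:copos}, $p=e_\alpha$ for some $\alpha\in\Omega$. But $\alpha\to\beta$ for some $\beta\in\Omega$, and then $(Qp)_\beta=-1$, a contradiction.

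(c) Let $(y^*,r^*)$ be the constant solution with $a=\one_\sigma$. As $\sigma$ has no target, $y^*_\beta>0$ for all $\beta\notin\sigma$. For a solution starting within a small distance $2\Delta$ of $y^*$, these outside gaps stay positive for a time independent of $\Delta$. During that time the equations \eqref{eq:Y} for $\alpha\in\sigma$ decouple. Each $Y_\alpha$ falls at unit speed to zero and stays there, which takes time $O(\Delta)$. From then on $r=r^*$ and $\dot y=-(y-y^*)$.

(d) The hypotheses give $(Mr)_\alpha-(Mr)_\beta\ge\epsilon r_\alpha$ for all $r\ge0$. For a bounded solution on $\R$, it follows that
\begin{equation*}
e^t\big(y_\alpha(t)-y_\beta(t)\big)\ge\epsilon\Psi(t),\qquad\Psi(t):=\int_{-\infty}^te^{t'}r_\alpha(t')\,dt'\ge0 .
\end{equation*}
Where $r_\alpha>0$, the left side is nonpositive, so $\Psi=0$. Thus $\Psi\dot\Psi=0$ almost everywhere. Since $\Psi(-\infty)=0$, we get $\Psi\equiv0$ and $r_\alpha=0$.

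Conversely, take a bounded solution on $\R$ for $G-\alpha$, and put $r_\alpha=0$. The only bounded choice for the missing gap is $y_\alpha(t)=\int_{-\infty}^te^{t'-t}\big((Mr)_\alpha-b\big)dt'$. It satisfies $y_\alpha\ge y_\beta\ge0$, so it gives a solution for $G$.
\end{proof}

\subsection{Periodic orbits on induced cycles}
\label{app:cycle}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Write the cycle as $\alpha_j\to\alpha_{j+1}$, with vertex indices taken modulo $\ell$. Suppose that a solution follows it, and let $d_j>0$ be the duration in $z$ of visit $j$. After its previous visit, $Y_{\alpha_{j+1}}$ rises from zero at speed $q$ during $\ell-2$ visits. It then falls to zero at unit speed during visit $j$. After the first lap, therefore,
\begin{equation}
d_j=q\sum_{i=1}^{\ell-2}d_{j-i}.
\label{eq:rec}
\end{equation}
Put $d_j=(\lambda-1)\lambda^j\hat d_j$. By Eq.~\eqref{eq:lambda}, $\hat d_j$ is an average of the previous $\ell-2$ values, with fixed positive weights. The range of $\ell-2$ consecutive values is therefore nested and shrinks geometrically. In particular, $\hat d_j$ converges to some $\hat d_\infty>0$.

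Let $\gamma\notin\sigma$. Over the $\ell$ visits ending with visit $j$, $Y_\gamma$ changes by
\begin{equation*}
(\lambda-1)\lambda^j\sum_{i=0}^{\ell-1}Q_{\gamma,\alpha_{j-i}}\lambda^{-i}\hat d_{j-i}.
\end{equation*}
Let $\mathcal I_j=\{0\le i<\ell:\alpha_{j-i}\to\gamma\}$. When all $\hat d$ equal $1$, Eq.~\eqref{eq:lambda} shows that the sum equals
\begin{equation}
S_j=(1+q)\Big(1-\sum_{i\in\mathcal I_j}\lambda^{-i}\Big)+q\lambda^{1-\ell}.
\label{eq:S}
\end{equation}

\emph{Necessity.} Suppose that $\gamma$ receives at least two edges from $\sigma$. Choose $j$ modulo $\ell$ so that $0\in\mathcal I_j$. Then $S_j\le-(1+q)\lambda^{1-\ell}+q\lambda^{1-\ell}<0$. Since $\hat d_j\to\hat d_\infty>0$, the changes of $Y_\gamma$ over successive laps tend to $-\infty$. This contradicts $Y_\gamma\ge0$.

\emph{Existence.} Suppose instead that every outside vertex receives at most one edge from $\sigma$. Then all $S_j$ are positive. For each integer $j$, let $\alpha_j$ fire on $\lambda^j\le z\le\lambda^{j+1}$. Define $Y^*$ by Eq.~\eqref{eq:Q} and $Y^*(0+)=0$.

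These durations satisfy Eq.~\eqref{eq:rec}. So each coordinate in $\sigma$ vanishes during its visits and is positive between them. For an outside vertex, summing over all past laps gives
\begin{equation*}
Y^*_\gamma(\lambda^{j+1})=\frac{(\lambda-1)\lambda^jS_j}{1-\lambda^{-\ell}}>0,
\end{equation*}
and $Y^*_\gamma$ is linear between these times. Thus $Y^*$ is a solution. It satisfies $Y^*(\lambda^\ell z)=\lambda^\ell Y^*(z)$. Hence $y^*=\epsilon b\,Y^*/z$ is periodic in $t=\log(z/\epsilon b)$, and each visit lasts $\log\lambda$.

\emph{Attraction.} At every point of the orbit, all gaps exceed a fixed positive number, except those of one vertex or of two consecutive vertices of $\sigma$. Proposition~\ref{prop:unique} therefore gives uniqueness near the orbit. Consider a solution starting within a small distance $2\Delta$ of it. Within time $O(\Delta)$ a single cluster of $\sigma$ starts to fire; if two consecutive gaps vanish together, it is the later vertex. The state is then within $O(\Delta)$ of the part of the orbit on which that cluster fires.

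Shifting $t$ multiplies $Y$ and $z$ by a common factor, so we may match the phases of the two solutions. While outside gaps are positive, the solution follows the cycle, and its durations depend linearly on $Y$. For small $\Delta$ it therefore completes two laps, with $\hat d_j=1+O(\Delta)$ for its complete visits.

By the averaging property, this bound on $\hat d_j$ persists with the same constant as long as the cycle is followed. Summing Eq.~\eqref{eq:Q}, the value of $Y$ at the end of visit $j$ differs from $Y^*(\lambda^{j+1})$ by $O(\Delta\lambda^j)$, uniformly in $j$. The outside coordinates of $Y^*(\lambda^{j+1})$ are at least a fixed positive multiple of $\lambda^j$. By induction, for small $\Delta$ the outside gaps never vanish and the cycle is followed forever.

Finally, $\hat d_j\to\hat d_\infty$ at a uniform geometric rate. At the end of visit $j$ we thus have
\begin{equation*}
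(Y,z)=\hat d_\infty\big(Y^*(\lambda^{j+1}),\lambda^{j+1}\big)+o(\lambda^j),
\end{equation*}
uniformly in the initial condition. Between switches $Y$ is linear in $z$, and the factor $\hat d_\infty$ cancels in $y=\epsilon b\,Y/z$. Hence $y$ approaches the periodic orbit uniformly.
\end{proof}

\end{document}
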